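\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{A Short Proof of the Finite-Dimensional Reduction\\
for Group Sparse Inpainting on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Chen model the inpainting of a random field on the sphere as the
minimization of a weighted $\ell_{2,p}$ norm ($0<p<1$) of infinitely many
spherical harmonic coefficients, subject to a bound on the residual. Their
main result is that this problem is equivalent to a finite-dimensional
problem with a convex constraint. We give a short proof based on one
observation: deleting the high-degree groups of a feasible point, and then
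averaging with a fixed strictly feasible point, preserves feasibility and
lowers the objective. The argument gives an explicit truncation degree. It
needs no multiplier rule, no constraint qualification and no compactness in
infinite dimensions. We also shorten the proofs of their local exact penalty
and approximation error theorems, and identify a condition that is needed for
exact penalization and for the convergence of their algorithm to a scaled KKT
point.\\
{\bf Keywords}: group sparsity; non-Lipschitz optimization; truncation;
Slater point; random field.
\end{abstract}

\section{Introduction}

Let $\sigma$ be the surface measure on the unit sphere $\mathbb{S}^2$, and
let $Y_{l,m}$, $l\ge0$, $|m|\le l$, be the orthonormal spherical harmonics.
Almost every realization of a square-integrable random field on
$\mathbb{S}^2$ has an expansion $\sum_{l,m}\alpha_{l,m}Y_{l,m}$ with
$\alpha\in\ell^2$. The coefficients of degree $l$ form a group
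$\alpha_{l\cdot}\in\mathbb{C}^{2l+1}$, whose Euclidean norm is unchanged by
rotations. We write $\|\cdot\|$ for the norms of $\mathbb{C}^{2l+1}$,
$\ell^2$ and $L_2(\mathbb{S}^2)$.

Several models use these groups to obtain sparse representations. In
\cite{LSWW}, Le Gia, Sloan, Womersley and Wang regularized a random field
with a weighted $\ell_{2,1}$ norm. In \cite{LC22}, Li and Chen replaced it by
a weighted $\ell_{2,p}$ norm with $0<p<1$, and in \cite{LC} they applied this
norm to inpainting.

In the inpainting model, a field is seen with noise on a measurable set
$\Gamma\subset\mathbb{S}^2$, and the observation is
$T^\circ\in L_2(\mathbb{S}^2)$. Put
$$A\alpha:=\mathbf{1}_\Gamma\sum_{l,m}\alpha_{l,m}Y_{l,m},\qquad
R(\alpha):=\|A\alpha-T^\circ\|,\qquad
\Phi(\alpha):=\sum_{l=0}^\infty\beta_l\|\alpha_{l\cdot}\|^p,$$
where $0<p<1$, $\eta>1$, $\beta_0=1$ and $\beta_l=\eta^ll^p$ for $l\ge1$.
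With $\ell^p_\beta:=\{\alpha\in\ell^2:\Phi(\alpha)<\infty\}$, the problem is
\begin{equation}\label{P}
\min_{\alpha\in\ell^p_\beta}\ \Phi(\alpha)\qquad{\rm s.t.}\qquad
g(\alpha):=R(\alpha)^2-\varrho\le0.
\end{equation}
As in \cite{LC}, we assume throughout that
\begin{equation}\label{rho}
\int_{\mathbb{S}^2\setminus\Gamma}|T^\circ|^2d\sigma<\varrho<\|T^\circ\|^2.
\end{equation}
We identify $\mathbb{C}^{(L+1)^2}$ with
$V_L:=\{\alpha:\alpha_{l\cdot}=0\text{ for all }l>L\}$. The truncated problem
is
\begin{equation}\label{PL}
\min_{\alpha\in V_L}\ \Phi(\alpha)\qquad{\rm s.t.}\qquad g(\alpha)\le0.
\end{equation}

The main result of \cite{LC} is the equivalence of \eqref{P} and \eqref{PL}
for a suitable $L$.\footnote{All references to statements in \cite{LC},
including the corrections in Section 3, concern the arXiv version.} In
\cite[Section 2]{LC}, the authors derive a lower bound for the nonzero groups
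of a scaled KKT point, and sum it to show that there are finitely many such
groups. The resulting $L$ depends on the point. Two more steps are needed to
reach minimizers. One is the existence of a minimizer in $\ell^p_\beta$. The
other is a multiplier rule \cite[Theorem 5 and Corollary 1]{LC}, which is
proved under the condition
\begin{equation}\label{CQ}
\alpha^*_{l\cdot}\ne0\quad\text{and}\quad G_l(\alpha^*)\ne0
\quad\text{for some }l.
\end{equation}
Here $G_l(\alpha)$ is the $l$th group of $G(\alpha):=A^*(A\alpha-T^\circ)$,
the vector written $Y\alpha-\alpha^\circ$ in \cite{LC}.

The route through first-order conditions is familiar from unconstrained
$\ell_p$ regularization. See Chen, Xu and Ye \cite{CXY} for lower bounds, and
Grasmair \cite{Gr} and Lorenz and Resmerita \cite[Section 4]{LR} for finite
support in sequence spaces. In \cite{Ad}, Adcock studied the truncation of
constrained weighted $\ell_1$ problems as an approximation.

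Our proof compares objective values directly, and both of its ingredients are
known. Restoring feasibility by a convex combination with a strictly feasible
point is the device behind Robinson's error bound \cite{Ro}. Subadditivity of
$t^p$ is used to study $\varepsilon$-minimizers of penalty problems by Chen,
Lu and Pong \cite{CLP} and in \cite[Theorem 2]{LC}. What we add is that, for
groups of high degree, restoring feasibility costs less than deleting the
groups saves. The results are as follows.
\begin{itemize}
\item We prove the equivalence for global minimizers, local minimizers and
scaled KKT points. For minimizers, two inequalities replace the
infinite-dimensional existence argument, the multiplier rule, the lower bound
and its summation. One explicit $L$ serves all global minimizers, and
\eqref{CQ} is not assumed.
\item We give an instance whose unique global minimizer is not a scaled KKT
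point, so that the earlier route does not reach it. This instance also shows
that Theorems 1 and 6(ii) of \cite{LC} need a further hypothesis. We prove
both under \eqref{CQ}.
\item We obtain the approximation error theorem \cite[Theorem 7]{LC} from one
identity, without a uniform bound on the multipliers.
\end{itemize}

Section 2 contains the whole proof of the equivalence. Section 3 treats
optimality conditions and penalization, Section 4 treats the approximation
error, and Section 5 concludes.

\section{Finite-dimensional formulation of problem (\ref{P})}

Parseval's identity gives $\|A\|\le1$, so $R$ is convex and $1$-Lipschitz.
Subadditivity of $t^p$ and of $t^{p/2}$ on $[0,\infty)$ gives
\begin{equation}\label{sub}
\Phi(u+v)\le\Phi(u)+\Phi(v),\qquad
\|u\|^p\le\sum_l\|u_{l\cdot}\|^p\le\Phi(u).
\end{equation}

The coefficient vector $b$ of $T^\circ$ satisfies
$R(b)^2=\int_{\mathbb{S}^2\setminus\Gamma}|T^\circ|^2d\sigma<\varrho$. By
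continuity, its truncation $z\in V_N$ at some degree $N$ satisfies
$\delta:=\sqrt\varrho-R(z)>0$. Since $\beta_l$ increases to infinity, we can
define
\begin{equation}\label{L0}
L_0:=\min\{L\ge N:\ \beta_{L+1}>\Phi(z)/\delta^p\}.
\end{equation}

\begin{lemma}\label{key}
Let $L\ge L_0$ and let $\alpha$ be feasible for \eqref{P}. Let $h\in V_L$ be
the truncation of $\alpha$ at degree $L$, and put
$$s:=\|\alpha-h\|,\qquad \Pi_L(\alpha):=\frac{\delta h+sz}{\delta+s}.$$
Then $\Pi_L(\alpha)$ is feasible for \eqref{PL}. If $\alpha\in V_L$, then
$\Pi_L(\alpha)=\alpha$. Otherwise $\Phi(\Pi_L(\alpha))<\Phi(\alpha)$.
\end{lemma}
\begin{proof}
We have $\Pi_L(\alpha)\in V_L$ and $R(h)\le\sqrt\varrho+s$. By convexity,
$$R(\Pi_L(\alpha))\le
\frac{\delta(\sqrt\varrho+s)+s(\sqrt\varrho-\delta)}{\delta+s}
=\sqrt\varrho.$$
If $\alpha\in V_L$, then $s=0$ and $\Pi_L(\alpha)=\alpha$. Otherwise $s>0$,
and \eqref{sub} and \eqref{L0} give
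\[
\Phi(\Pi_L(\alpha))\le\Phi(h)+\frac{s^p}{\delta^p}\Phi(z)
<\Phi(h)+\beta_{L+1}s^p
\le\Phi(h)+\sum_{l>L}\beta_l\|\alpha_{l\cdot}\|^p=\Phi(\alpha).\qedhere
\]
\end{proof}

We recall the notion of stationarity used in \cite{LC}.

\begin{definition}
A feasible point $\alpha^*$ of \eqref{P} is a scaled KKT point if there is
$\nu\ge0$ such that $\nu g(\alpha^*)=0$ and
\begin{equation}\label{kkt}
p\beta_l\|\alpha^*_{l\cdot}\|^p\alpha^*_{l\cdot}
+2\nu\|\alpha^*_{l\cdot}\|^2G_l(\alpha^*)=0
\end{equation}
for all $l\ge0$. The definition for \eqref{PL} is the same, with
$\alpha^*\in V_L$ and $l\le L$.
\end{definition}

\begin{theorem}\label{main}
Problems \eqref{P} and \eqref{PL} are equivalent in the following sense.
\begin{enumerate}
\item[(i)] For every $L\ge L_0$, they have the same optimal value and the
same nonempty set of global minimizers.
\item[(ii)] A point is a local minimizer of \eqref{P} if and only if it is a
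local minimizer of \eqref{PL} for some $L\ge L_0$.
\item[(iii)] A point $\alpha^*$ is a scaled KKT point of \eqref{P} if and
only if it is a scaled KKT point of \eqref{PL} for some $L$. In that case
$\nu>0$, and every nonzero group satisfies
$$\|\alpha^*_{l\cdot}\|\ge
\Big(\frac{p\beta_l}{2\nu\tilde c}\Big)^{\frac1{1-p}}$$
for any $\tilde c\ge\|G(\alpha^*)\|$, in particular for
$\tilde c=\sqrt\varrho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The feasible set of \eqref{PL} is closed and contains $z$, and $\Phi$ is
continuous and coercive on the finite-dimensional space $V_L$. Hence
\eqref{PL} attains its minimum. By Lemma \ref{key}, every feasible point of
\eqref{P} outside $V_L$ has a value strictly above this minimum.

(ii) Let $\alpha^*$ be a local minimizer of \eqref{P}. As $L\to\infty$, we
have $h\to\alpha^*$ and $s\to0$, so $\Pi_L(\alpha^*)\to\alpha^*$. For large
$L$, Lemma \ref{key} therefore forces $\alpha^*\in V_L$, and $\alpha^*$ is a
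local minimizer of \eqref{PL}. Conversely, let $\alpha^*$ be a local
minimizer of \eqref{PL} with $L\ge L_0$. The map $\Pi_L$ is continuous and
fixes $\alpha^*$. Thus $\Phi(\alpha)\ge\Phi(\Pi_L(\alpha))\ge\Phi(\alpha^*)$
for all feasible $\alpha$ near $\alpha^*$.

(iii) As in \cite{LC}, take norms in \eqref{kkt}. At every nonzero group,
\begin{equation}\label{norms}
p\beta_l=2\nu\|G_l(\alpha^*)\|\,\|\alpha^*_{l\cdot}\|^{1-p}.
\end{equation}
The right side is bounded in $l$ and the left side tends to infinity, so
$\alpha^*\in V_L$ for some $L$. On $V_L$ the two definitions agree, because
\eqref{kkt} holds trivially at zero groups. Finally, $\alpha^*\ne0$ by
\eqref{rho}, so \eqref{norms} gives $\nu>0$ and the lower bound. The choice
$\tilde c=\sqrt\varrho$ is allowed since
$\|G(\alpha^*)\|\le R(\alpha^*)\le\sqrt\varrho$.
\end{proof}

The degree $L_0$ can be computed from the data before solving anything, and
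it is at most $\max\{N,\log_\eta(\Phi(z)/\delta^p)\}$. In (ii), neighborhoods
are taken in $\ell^2$. The same proof applies to the finer topology of the
metric $\Phi(\alpha-\alpha')$, since
$\Phi(\Pi_L(\alpha^*)-\alpha^*)\le
\Phi(h-\alpha^*)+(s/\delta)^p\Phi(z-\alpha^*)\to0$ as $L\to\infty$.

\section{Optimality conditions and exact penalization}

\subsection{A minimizer that is not a scaled KKT point}

For non-Lipschitz objectives, the usual constraint qualifications do not
guarantee the existence of multipliers; see Guo and Ye \cite{GY}. The next
example shows that this failure occurs in problem \eqref{P}. Thus a proof of
Theorem \ref{main}(i) cannot rely on minimizers being scaled KKT points.

\begin{example}\label{ex}
Let $0<p\le\frac12$ and $\eta=3$, and let $\Gamma$ be a hemisphere. Let $e$
be the coefficient vector of the constant $Y_{0,0}$, so that
$\|Ae\|^2=\frac12$. Choose a real function $w$ that vanishes outside
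$\Gamma$, with $\|w\|=1$ and $\int w\,d\sigma=0$. Put $T^\circ=Ae+w$ and
$\varrho=1$. Since $w\perp Ae$, assumption \eqref{rho} holds and
\begin{equation}\label{line}
g(ue)=\tfrac12|u-1|^2,\qquad u\in\mathbb{C}.
\end{equation}
In particular, $e$ is feasible, with $\Phi(e)=1$.

Let $\alpha$ be feasible with $\Phi(\alpha)\le1$, and put $u=\alpha_{0,0}$
and $s=\|\alpha-ue\|$. By \eqref{sub}, $|u|^p+3s^p\le1$, so $|u|\le1$ and
$s\le1$. From $R(ue)\le1+s$ and \eqref{line} we get
$|u-1|^2\le4s+2s^2\le6s$. Hence
$$1\ge|u|^p+3s^p\ge|u|+3\sqrt s\ge1+(3-\sqrt6)\sqrt s,$$
which forces $s=0$ and $u=1$. So $e$ is the unique global minimizer of
\eqref{P}, and of \eqref{PL} for every $L$. However,
$G_0(e)=-\langle w,Ae\rangle=0$, and \eqref{kkt} with $l=0$ would read $p=0$.
\end{example}

\subsection{Exact penalization}

Fix $L\ge L_0$ for the rest of this section. The penalty function of
\cite{LC} is $F_\lambda:=\Phi+\lambda g_+$ on $V_L$, where $g_+:=\max\{g,0\}$.
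In Example \ref{ex}, $F_\lambda(ue)=u^p+\frac\lambda2(u-1)^2$ for real $u>0$,
and its derivative at $u=1$ is $p$. So $e$ is not a local minimizer of
$F_\lambda$ for any $\lambda$, and \cite[Theorem 1]{LC} needs a further
hypothesis. Condition \eqref{CQ} suffices, by the same averaging as before.
More general results of this kind are in \cite{GY}.

\begin{theorem}
Let $\alpha^*$ be a local minimizer of \eqref{PL} that satisfies \eqref{CQ}.
Then $\alpha^*$ is a local minimizer of $F_\lambda$ for all sufficiently
large $\lambda$.
\end{theorem}
\begin{proof}
Let $\gamma:=\{l:\alpha^*_{l\cdot}\ne0\}$ and take $l$ as in \eqref{CQ}.
Moving the $l$th group of $\alpha^*$ slightly in the direction
$-G_l(\alpha^*)$ gives a point $y$ with $g(y)<0$ whose groups outside
$\gamma$ vanish. For $\alpha\in V_L$, put
$$\theta:=\frac{g_+(\alpha)}{g_+(\alpha)+|g(y)|},\qquad
\alpha':=(1-\theta)\alpha+\theta y.$$
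By convexity $g(\alpha')\le0$, and $\alpha'\to\alpha^*$ as
$\alpha\to\alpha^*$. Passing from $\alpha$ to $\alpha'$ does not enlarge the
groups outside $\gamma$, and the terms of $\Phi$ indexed by $\gamma$ are
Lipschitz near $\alpha^*$. Hence there is a constant $C$ such that, for all
$\alpha$ near $\alpha^*$,
\[
\Phi(\alpha^*)\le\Phi(\alpha')\le\Phi(\alpha)+C\theta
\le\Phi(\alpha)+\frac{C}{|g(y)|}\,g_+(\alpha).\qedhere
\]
\end{proof}

\subsection{The smoothing penalty algorithm}

Let $\lambda_k\to\infty$, $\mu_k\to0$ and $\varepsilon_k\to0$ be positive,
and put $\psi_k(s):=\lambda_k\max_{0\le t\le1}\{st-\mu_kt^2/2\}$. This
function is continuously differentiable, nondecreasing, and zero for $s\le0$.
The algorithm of \cite{LC} approximately minimizes $\Phi+\psi_k\circ g$ on
$V_L$. With $t_k:=\psi_k'(g(\alpha^k))$ and a fixed feasible point
$\tilde\alpha\in V_L$, the properties of the iterates used there are
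\begin{gather}
\Phi(\alpha^k)+\psi_k(g(\alpha^k))\le\Phi(\tilde\alpha),\label{a1}\\
\big\|\,p\beta_l\|\alpha^k_{l\cdot}\|^p\alpha^k_{l\cdot}
+2t_k\|\alpha^k_{l\cdot}\|^2G_l(\alpha^k)\big\|\le\varepsilon_k,
\qquad l\le L.\label{a2}
\end{gather}
The next statement is \cite[Theorem 6]{LC} with \eqref{CQ} added. Its proof
is a condensed form of the one given there.

\begin{theorem}
A sequence satisfying \eqref{a1} and \eqref{a2} is bounded, and its
accumulation points are feasible. Every accumulation point $\alpha^*$ that
satisfies \eqref{CQ} is a scaled KKT point of \eqref{PL}.
\end{theorem}
\begin{proof}
By \eqref{a1}, $\Phi(\alpha^k)\le\Phi(\tilde\alpha)$ and
$g(\alpha^k)\le\Phi(\tilde\alpha)/\lambda_k+\mu_k/2$. This gives boundedness
and feasibility. Pass to a subsequence converging to $\alpha^*$. Inequality
\eqref{a2}, at an index $l$ as in \eqref{CQ}, shows that $t_k$ converges to
some $\nu>0$. Thus $g(\alpha^k)>0$ for large $k$, and so $g(\alpha^*)=0$. The
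limit of \eqref{a2} is \eqref{kkt}.
\end{proof}

Condition \eqref{CQ} cannot be dropped. In Example \ref{ex}, let $\alpha^k$
be a global minimizer of $\Phi+\psi_k\circ g$ on $V_L$. Then \eqref{a1} and
\eqref{a2} hold, and $\Phi(\alpha^k)\le\Phi(e)$. Every accumulation point is
therefore a global minimizer of \eqref{PL}. Hence $\alpha^k\to e$, which is
not a scaled KKT point.

\section{Approximation error}

Let $(\Omega,\mathcal{F},P)$ be the underlying probability space. Suppose
that $T^\circ\in L_2(\Omega\times\mathbb{S}^2)$ satisfies \eqref{rho} almost
surely, and that $\alpha^*(\omega)$ is a scaled KKT point of \eqref{P} for
the observation $T^\circ(\omega,\cdot)$. Let $T^*$ be the field with
coefficients $\alpha^*(\omega)$, and let $T_L^*$ be its truncation at degree
$L$. We assume that $T^*\in L_2(\Omega\times\mathbb{S}^2)$. The proof of
\cite[Theorem 7]{LC} uses this too, and obtains it from the moment and
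Lipschitz hypotheses of \cite[Lemma 2]{LC}.

\begin{theorem}
Let $r_L:=\|T^*-T_L^*\|_{L_2(\Omega\times\mathbb{S}^2)}$. For every $L$,
$$0\le\|\mathbf{1}_\Gamma T_L^*-T^\circ\|^2_{L_2(\Omega\times\mathbb{S}^2)}
-\varrho\le r_L^2+2\sqrt\varrho\,r_L,$$
and the right side tends to zero as $L\to\infty$.
\end{theorem}
\begin{proof}
Fix $\omega$ and write $\alpha^*=h+v$, where $h$ is the truncation at degree
$L$. Since $\nu>0$, we have $R(\alpha^*)^2=\varrho$, and so
$$R(h)^2-\varrho=\|Av\|^2-2\,{\rm Re}\langle G(\alpha^*),v\rangle.$$
By \eqref{kkt}, $G_l(\alpha^*)$ is a negative multiple of $\alpha^*_{l\cdot}$
at each nonzero group, so the right side is nonnegative. It is at most
$\|v\|^2+2\sqrt\varrho\,\|v\|$. Take expectations, and use
$\mathbb{E}\|v\|^2=r_L^2$ and $\mathbb{E}\|v\|\le r_L$. Finally, $r_L\to0$ by
dominated convergence.
\end{proof}

\section{Conclusion}

Deleting a tail of norm $s$ beyond degree $L$ lowers the objective of
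\eqref{P} by at least $\beta_{L+1}s^p$. Restoring feasibility raises it by at
most $\Phi(z)\delta^{-p}s^p$. Comparing these two numbers proves that
minimizers exist and that \eqref{P} is equivalent to \eqref{PL}, with the
explicit degree \eqref{L0}. The comparison uses only a convex Lipschitz
residual, a finitely supported strictly feasible point, and weights that
increase to infinity.

\end{document}
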